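# Sharp iteration counts for nonmonotone trust-region methods in a curved narrow valley

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonmonotone trust-region methods were designed to move quickly along curved narrow valleys. We determine how much they gain, with exact Hessians, on the Maratos function with a large penalty parameter $\theta$. The monotone method crosses the valley in $\Theta(\theta^{1/3})$ iterations. So does every method whose nonmonotone term keeps a fixed weight on the current function value, including the two methods of Ahookhosh and Ghaderi. The max term with memory $N$ is different. With the usual halving and doubling of the radius, its iteration count is a power of $\theta$ whose exponent is a periodic function of $\log_2\ln\theta$, given explicitly by the tent map. This exponent ranges from $1/(2^{N+1}+1)$ to $1/3$, and its mean is of order $1/N$. No choice of radii improves on the smallest value.

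## 1 Introduction

Our object of study is the problem

$$
\text{minimize}\quad f(x)=e_1^Tx+\theta\,c(x)^2,\qquad c(x)=\|x\|^2-1,\qquad x\in\mathbb R^2, \tag{1}
$$

where $e_1=(1,0)^T$ and $\theta$ is large. This is the Maratos function. It has a narrow valley along the unit circle, and its minimizer is close to $(-1,0)$.

**Motivation & history.** A nonmonotone method compares a trial value with a term $T_k\ge f_k:=f(x_k)$. Grippo, Lampariello and Lucidi [8] introduced the *max term*

$$
f_{l(k)}=\max_{0\le j\le\min\{k,N\}}f_{k-j},
$$

and Deng, Xiao and Zhou [5] brought nonmonotonicity into trust-region methods. Zhang and Hager [15] and Mo, Liu and Yan [11] used running averages instead. Amini, Ahookhosh and Nosratipour [2] mixed $f_{l(k)}$ with $f_k$. Ahookhosh and Ghaderi [1] proposed two terms built from a convex combination of recent values. They motivated these terms by curved valleys and reported savings on (1) with $\theta=10$.

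We ask how such savings scale as the valley narrows, and whether the scaling depends on the term.

General complexity bounds for nonmonotone methods [4, 6, 7] recover the orders known for monotone ones and do not answer this question. Ding, Tran and Vicente [6], working on direct search, suggest looking for curved valleys in which nonmonotone acceptance has a provable advantage. The known advantage in avoiding the Maratos effect [13] concerns local convergence in constrained optimization.

For monotone methods, Jarre [9] proved a lower bound, exponential in the dimension, on Nesterov's Chebyshev–Rosenbrock function. Brooks [3] measured the iteration count of the Levenberg–Marquardt method in a parabolic valley and found a power law corresponding to $\theta^{0.33}$. We know of no earlier determination of the order of the count on (1) for the terms above.

**Example 1.** The starting point determines a number $G>0$, defined in Section 3.3. Let $w$ be the unique number of the form $2^jG/\ln\theta$, $j\in\mathbb Z$, in $(1/3,2/3]$. Let $\theta\to\infty$ with $w$ fixed and irrational. Our results show that the max term with $N=1$, with halving and doubling of the radius, crosses the valley in

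$$
\Theta\big(\theta^{\max\{w/2,\;1-2w\}}\big)
$$

iterations. The exponent sweeps from $1/3$ to $1/5$ and back each time $\theta$ is squared. The two terms of [1] need $\Theta(\theta^{1/3})$ iterations for every fixed $N$.

**Content.** Section 2 describes the algorithm and a class of averaging terms. Section 3 shows that averaging changes the count by at most a constant factor (Theorem 7) and finds the exact exponent for the max term (Theorem 11). Section 4 determines the range and the mean of this exponent. Section 5 discusses the scope of the results.

## 2 Nonmonotone terms and algorithm

Let $g_k=\nabla f(x_k)$, $H_k=\nabla^2f(x_k)$ and $q_k(d)=f_k+g_k^Td+\frac12d^TH_kd$. A *trial step* with radius $\delta$ is a global minimizer $d$ of $q_k$ on the Euclidean ball $\|d\|\le\delta$. Its predicted reduction is $p=q_k(0)-q_k(d)$. It is *accepted* if

$$
T_k-f(x_k+d)\ge\mu_1p. \tag{2}
$$

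We use Algorithm 2 of [1] with exact Hessians.

> **Algorithm 1 (NMTR).** Parameters: $0<\mu_1<1$, $\mu_1\le\mu_2\le1$ and $0<\rho_1<1\le\rho_2$.
>
> Set $\delta=\|g_0\|$. For $k=0,1,\dots$:
> 1. Compute a trial step $d$ with radius $\delta$. While (2) fails, replace $\delta$ by $\rho_1\delta$ and recompute $d$.
> 2. Set $x_{k+1}=x_k+d$.
> 3. If $T_k-f_{k+1}\ge\mu_2p$, replace $\delta$ by $\rho_2\delta$.

Our lower bounds allow any radii. A *run* is a sequence $x_{k+1}=x_k+d_k$ in which each $d_k$ is an accepted trial step for some radius. In every run, $f_{k+1}\le T_k$.

Fix $N\ge1$. For $k\ge N$, both terms of [1] equal $\max\{f_k,\overline T_k\}$, where

$$
\overline T_k=(1-\eta_{k-1})f_k+\eta_{k-1}(1-\eta_{k-2})f_{k-1}+\dots+\eta_{k-1}\cdots\eta_{k-N}f_{k-N}.
$$

They differ only for $k<N$, where both lie in $[f_k,f_0]$.

We call a term *averaging* if $f_k\le T_k\le f_0$ for all $k$ and there is a fixed $\eta\in[0,1)$ such that

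$$
T_k\le(1-\eta)f_k+\eta M_k\quad(k>N),\qquad M_k:=\max_{1\le j\le N+1}T_{k-j}. \tag{3}
$$

**Lemma 2.** *The monotone term $T_k=f_k$ is averaging. So are the terms of [1], [2], [11] and [15] if $0\le\eta_k\le\eta<1$.*

*Proof.* The bounds $f_k\le T_k\le f_0$ follow by induction from $f_{k+1}\le T_k$. For $k>N$, the numbers $f_k,\dots,f_{k-N}$ and $T_{k-1}$ are at most $M_k$. Hence any convex combination of them with weight at least $1-\eta$ on $f_k$ satisfies (3), and so does its maximum with $f_k$.

This covers the terms of [1], the term $\eta_kf_{l(k)}+(1-\eta_k)f_k$ of [2], and the term $\eta_kT_{k-1}+(1-\eta_k)f_k$ of [11]. The term of [15] is $(1-1/Q_k)T_{k-1}+f_k/Q_k$, where $Q_0=1$ and $Q_k=\eta_{k-1}Q_{k-1}+1\le1/(1-\eta)$. It is therefore covered too. ∎

## 3 Complexity analysis

Write $x_k=r_k(\cos\varphi_k,\sin\varphi_k)$, following the angle continuously along the polygon of iterates, and let $c_k=c(x_k)$. We make two standing assumptions.

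**(H1)** The point $x_0$, a tolerance $\varepsilon>0$ and all parameters of the method are fixed, with $r_0>1$ and $0<\varphi_0<\pi-\varepsilon$. The parameter $\theta$ is sufficiently large.

**(H2)** The term satisfies $f_k\le T_k\le f_0$ for all $k$.

The starting point $(1,0.95)$ used in [1] is allowed. The *crossing time* is

$$
K=\inf\{k:\ \varphi_k\ge\pi-\varepsilon\}.
$$

We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ for $X\lesssim Y\lesssim X$. Constants depend only on the data in (H1). All $o(\cdot)$ terms refer to $\theta\to\infty$ and are uniform in $k$ and in the run.

### 3.1 Basic estimates

At a point $x=r(a,b)$, where $a=\cos\varphi$ and $b=\sin\varphi$, put $\nu=(a,b)^T$ and $\tau=(-b,a)^T$. For a trial step we write

$$
d=-n\nu+t\tau,\qquad s=\|d\|,\qquad c=c(x),\qquad c_+=c(x+d).
$$

Thus $n$ is the inward component and $t$ is the component along the valley. Note that $-e_1^Td=an+bt$.

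**Lemma 3.** *Let $r>0$ and $b>0$. For every trial step there is $\sigma>0$, with $\sigma\ge4\theta c$, such that*

$$
t=\frac b\sigma,\qquad n=\frac{a+4\theta cr}{\sigma+8\theta r^2}, \tag{4}
$$

$$
c_+=\ell+s^2,\qquad \ell:=c-2rn=\frac{\sigma c-2ra}{\sigma+8\theta r^2}. \tag{5}
$$

*If the step is interior, then $\sigma=4\theta c$. Moreover,*

$$
f(x)-f(x+d)=p+\theta s^2(4rn-s^2), \tag{6}
$$

$$
p\ge\tfrac12bt+4\theta r^2n^2, \tag{7}
$$

$$
p\le an+bt+\theta c^2\qquad\text{if }c\ge0. \tag{8}
$$

*Proof.* We have $g=(a+4\theta cr)\nu-b\tau$ and $H=4\theta cI+8\theta r^2\nu\nu^T$. By [12], there is $\lambda\ge0$ with

$$
(H+\lambda I)d=-g,\qquad H+\lambda I\succeq0,\qquad\lambda(\delta-s)=0.
$$

Put $\sigma=4\theta c+\lambda\ge0$. The $\tau$ component reads $\sigma t=b$, so $\sigma>0$. This gives (4), and (5) follows by substitution.

The model value is

$$
q(d)=e_1^T(x+d)+\theta\ell^2+2\theta cs^2.
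$$

This gives (8). Comparing it with $f(x+d)=e_1^T(x+d)+\theta(\ell+s^2)^2$ gives (6). Finally, $p=\frac12d^T(H+\lambda I)d+\frac12\lambda s^2$ gives (7). ∎

Put $\gamma_k=c_k+1/\theta$ and $\beta=\min\{\sin\varphi_0,\sin\varepsilon\}$.

**Lemma 4.** *In every run, $r_k\ge1/2$, $r_k\lesssim1$ and $|c_k|\le\gamma_k$ for $k\le K$. For $k<K$:*

1. *$b_k\ge\beta$ and $\varphi_{k+1}-\varphi_k\asymp t_k$;*
2. *$s_k^2\le\gamma_{k+1}$, $\ \gamma_k\lesssim\gamma_{k+1}^{1/2}$ and $t_k\gamma_k\lesssim1/\theta$;*
3. *every trial step at $x_k$ satisfies $-n\lesssim\min\{t,1/\theta\}$.*

*In particular, $\sum_{k<K}t_k\lesssim1$, and $\sum_{k<K}t_k\gtrsim1$ if $K<\infty$.*

*Proof.* From $f_k\le f_0$ we get $\theta c_k^2\le\theta c_0^2+r_0+r_k$, so $r_k\lesssim1$.

Suppose inductively that $k<K$, $\varphi_k\ge\varphi_0$ and $c_k\ge-1/(2\theta)$. Then $r\ge1/2$ and $b\ge\beta$. By (5), $\ell$ is a convex combination of $c$ and $-a/(4\theta r)$. Hence $c_{k+1}\ge\ell\ge-1/(2\theta)$.

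By (4), $n\le r/2+1/(2\theta)<r$. The angle therefore increases by a number in $(0,\pi/2)$ whose sine is $t_k/r_{k+1}$. This closes the induction and proves item 1 and $|c_k|\le\gamma_k$.

Next, $s_k^2=c_{k+1}-\ell\le\gamma_{k+1}$, and $c_k=\ell+2rn\le c_{k+1}+2rs_k$. Also $t_kc_k\le1/(4\theta)$ and $t_k\lesssim1$. These bounds give item 2. Since $a+4\theta cr\ge-3$, item 3 follows from (4). ∎

Since $\|g_k\|\ge b_k\ge\beta$ for $k<K$, our lower bounds on $K$ also apply to any gradient stopping test with tolerance below $\beta$.

**Theorem 5.** *For every term satisfying (H2), Algorithm 1 has $K\lesssim\theta^{1/3}$.*

*Proof.* Consider a rejected trial step with $s\le1$. Since $T_k\ge f_k$, (6) gives

$$
(1-\mu_1)p<\theta s^2(s^2-4rn).
$$

Thus $n<s/2$. With Lemma 4(3) this yields $t\gtrsim s$, so $p\gtrsim s$ by (7). By Lemma 4(3) again, the right side is $\lesssim\theta s^4+s^2$. Hence $s\gtrsim\theta^{-1/3}$. The inner loop therefore terminates, and all radii are $\gtrsim\theta^{-1/3}$.

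Summing $r_{k+1}\le r_k-n_k+t_k$ bounds the partial sums of $n_k$ from above. Since $-n_k\lesssim t_k$, it follows that $\sum_{k<K}s_k\lesssim1$.

It remains to show that one of any two consecutive steps has length $\gtrsim\theta^{-1/3}$. This is clear if either is a boundary step. Suppose both are interior and $s_k\le\theta^{-1/3}$. Then $\sigma=4\theta c_k>0$, and (4) gives $c_k\lesssim\theta^{-1/3}$. By (5),

$$
c_{k+1}\lesssim c_k^2+1/\theta+s_k^2\lesssim\theta^{-2/3}.
$$

Therefore $t_{k+1}=b_{k+1}/(4\theta c_{k+1})\gtrsim\theta^{-1/3}$. ∎

The bound on the radii also shows that Algorithm 1 rejects $O(K+\ln\theta)$ steps. The orders found below thus hold for function evaluations as well.

### 3.2 Averaging terms

Averaging bounds the total depth by which the iterates fall below recent values of the term. The proof adapts the window-by-window argument of [8]. Since $f\ge-2$, the numbers

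$$
w_k=M_k-f_k,\qquad A_k=M_k+2
$$

are nonnegative for $k>N$.

**Lemma 6.** *In a run with an averaging term, $M_k$ is nonincreasing, and*

$$
\sum_{k\le j<K}\big(w_j+\theta s_j^4\big)\lesssim A_k\qquad(N<k<K).
$$

*Proof.* If $K<\infty$, redefine $f_j=T_j=f_K$ for $j\ge K$. This preserves (3) and $f_{j+1}\le T_j$.

By (3), $M_k-T_k\ge(1-\eta)w_k$, so $M_{k+1}\le M_k$. Also $T_{k+j+1}\le(1-\eta)T_{k+j}+\eta M_k$. By induction, $M_k-T_{k+j}\ge(1-\eta)^{j+1}w_k$ for $j\ge0$. Consequently

$$
M_{k+N+1}\le M_k-(1-\eta)^{N+1}w_k.
$$

Summing over the residue classes modulo $N+1$ gives $\sum_{j\ge k}w_j\lesssim A_k$.

For $N<j<K$ we have $\mu_1p_j\le T_j-f_{j+1}\le w_{j+1}$ and $f_{j+1}-f_j\le w_j$. By (6) and (7),

$$
\theta s_j^4\le4\theta r_jn_js_j^2+p_j+w_j
\le\tfrac12\theta s_j^4+8\theta r_j^2n_j^2+p_j+w_j
\le\tfrac12\theta s_j^4+3p_j+w_j.
$$

Hence $\theta s_j^4\lesssim w_j+w_{j+1}$. ∎

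Initially $A_k$ may be of order $\theta$. The next proof shows that this slack is lost before it can be used to move far along the valley.

**Theorem 7.** *Every run with an averaging term has $K\gtrsim\theta^{1/3}$. In particular, Algorithm 1 has $K\asymp\theta^{1/3}$ for all the terms in Lemma 2.*

*Proof.* We may assume $K<\infty$. Let $I=\{k<K:\gamma_k<\theta^{-1/2}\}$. By Lemma 4(2), the indices outside $I$ contribute $O(K\theta^{-1/2})$ to $\sum t_k$. If $I$ is empty, we are done. Otherwise let $k_1=\min I$.

We first show that $A_{k_1}=o(\theta)$. Lemma 4(2) gives

$$
\gamma_{k_1-i}\lesssim\theta^{-2^{-i-1}}\qquad(0\le i\le k_1).
$$

Since $\gamma_0\ge c_0$, we have $k_1\to\infty$. For each fixed $J$ we also have $f_{k_1-i}=o(\theta)$ for $0\le i<J$. Lemma 6 then gives

$$
J\big(M_{k_1}-o(\theta)\big)\lesssim A_{N+1}\lesssim\theta,
$$

with a constant independent of $J$. The claim follows.

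For $k\in I$ we have $f_k\le3$. If moreover $A_k>10$, then $w_k\ge A_k/2$. Divide these indices into classes $A/2<A_k\le A$, where $A=2^{-j}A_{k_1}$. Apply Lemma 6 at the first index of a class. It shows that the class has $O(1)$ elements, each with $s_k\lesssim(A/\theta)^{1/4}$. Together the classes contribute $O((A_{k_1}/\theta)^{1/4})=o(1)$ to $\sum t_k$.

The remaining indices of $I$ have $A_k\le10$. Over them, $\sum s_k^4\lesssim1/\theta$ by Lemma 6. Hölder's inequality now yields

$$
1\lesssim\sum_{k<K}t_k\lesssim K\theta^{-1/2}+o(1)+K^{3/4}\theta^{-1/4}.
$$

Thus $K\gtrsim\theta^{1/3}$. The upper bound is Theorem 5. ∎

### 3.3 The max term

Put $\alpha_N=1/(2^{N+1}+1)$.

**Theorem 8.** *Every run with $T_k=f_{l(k)}$ has $K\gtrsim\theta^{\alpha_N}$.*

*Proof.* Let $k<K$ and $\Gamma=\max_{0\le j\le\min\{k,N\}}\gamma_{k-j}$. By Lemma 4(2),

$$
\Gamma\lesssim\gamma_k^{2^{-N}}\lesssim(\theta t_k)^{-2^{-N}}.
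$$

For some $j\le\min\{k,N\}$ we have $f_{k+1}\le f_{k-j}$, so $\theta c_{k+1}^2\le\theta\Gamma^2+\sum_{i=k-j}^ks_i$. If $\gamma_{k+1}>\Gamma$, each of these $s_i$ is at most $\gamma_{k+1}^{1/2}$, and thus $\gamma_{k+1}^2\lesssim\Gamma^2+\gamma_{k+1}^{1/2}/\theta$. In all cases, therefore, $\gamma_{k+1}\lesssim\Gamma+\theta^{-2/3}$. This gives

$$
t_k^2\lesssim(\theta t_k)^{-2^{-N}}+\theta^{-2/3}.
$$

Hence $t_k\lesssim\theta^{-\alpha_N}$, and Lemma 4 gives the result. ∎

We now define the exact exponent for Algorithm 1. On $[0,1]$, consider the tent map $\Lambda$ and the minimum of its first $N+1$ iterates:

$$
\Lambda(u)=2\min\{u,1-u\},\qquad\Phi(u)=\min_{1\le j\le N+1}\Lambda^j(u).
$$

Given $u$, put $v_0=u$ and $v_{j+1}=\Phi(v_j)$. Let $h$ be the first index with $v_{h+1}\le v_h$, and set $V(u)=v_h$.

**Lemma 9.** *The index $h$ exists. For $0<u\le2^{-N-1}$ we have $h\ge1$ and $V(u)=V(2u)\le2/3$.*

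*Proof.* The map $\Phi$ is continuous and has finitely many affine pieces, each with slope of modulus at least 2. If the $v_j$ increased strictly forever, they would converge to a fixed point $v$. Then $|v_{j+1}-v|\ge2|v_j-v|$ for large $j$, which is impossible.

For $u\le2^{-N-1}$ we have $\Phi(u)=2u$. Finally, $\min\{y,\Lambda(y)\}\le2/3$ for all $y$, so $\Phi\le2/3$. ∎

By Lemma 9, the function

$$
E_N(z)=\tfrac12V(2^{-z})\qquad(z\ge N+1)
$$

extends to a function of period 1 on $\mathbb R$.

The tent map enters through the Newton step. If $0<c\lesssim1$, the Hessian is positive definite. The trial step is then the Newton step if that step fits in the trust region, and otherwise it lies on the boundary. By (4), the Newton step satisfies

$$
t=\frac b{4\theta c},\qquad n=\frac{cr}{2+3c}+O(1/\theta),\qquad c_+=\psi(c)+t^2+O(1/\theta), \tag{9}
$$

where $\psi(c)=c^2(3+4c)/(2+3c)^2$. If $b\ge\beta$ and $u$ stays in a compact subset of $(0,1)\setminus\{1/2\}$, it follows that

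$$
c\asymp\theta^{-u}\quad\Longrightarrow\quad n\asymp c,\qquad c_+\asymp s^2\asymp\theta^{-\Lambda(u)}. \tag{10}
$$

Expanding interval maps are known to describe other Newton iterations, for example the one for $x^2+1=0$ [14]. The next lemma is the usual construction at a superattracting fixed point [10].

**Lemma 10.** *The limit $G(c)=-\lim_k2^{-k}\ln\psi^k(c)$ is positive and continuous on $(0,\infty)$, and $G(\psi(c))=2G(c)$. Moreover, $\psi^k(c)\asymp\exp(-2^kG(c))$, uniformly in $k$ and locally uniformly in $c$.*

*Proof.* Since $\psi(c)\le4c/9$, the numbers $y_k=-\ln\psi^k(c)$ tend to infinity. The formula for $\psi$ gives $0<y_{k+1}-2y_k\le C$, locally uniformly in $c$. Hence $2^{-k}y_k$ increases to a positive limit $G(c)$, and $|y_k-2^kG(c)|\le C$. All the assertions follow. ∎

Define the *phase*

$$
z(\theta)=\log_2\frac{\ln\theta}{G},\qquad G=G(c_0).
$$

We need one more assumption, which holds for instance for $\rho_1=1/2$ and $\rho_2=2$.

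**(H3)** There is an integer $j\ge0$ with $\rho_2=\rho_1^{-j}$.

Under (H3), all radii lie in $\mathcal L=\{\|g_0\|\rho_1^j:j\in\mathbb Z\}$.

**Theorem 11.** *Suppose that (H1) and (H3) hold and that $T_k=f_{l(k)}$. There is an open set $Z\subset\mathbb R/\mathbb Z$, containing every $z$ with $2^{-z}$ irrational, such that Algorithm 1 has*

$$
K\asymp\theta^{E_N(z(\theta))}
$$

*as $\theta\to\infty$, uniformly for $z(\theta)$ in any compact subset of $Z$.*

*Proof.* Fix an irrational $u_*\in(0,2^{-N-1})$. It suffices to treat the case where, for some integer $k_0$, the number

$$
u=2^{k_0-z(\theta)}=2^{k_0}G/\ln\theta
$$

lies in a small closed interval $U$ around $u_*$. Constants may now depend on $U$.

Each $\Lambda^j(u_*)$ is an integer plus or minus $2^ju_*$. These points are therefore irrational and distinct. Choose $U$ so that the numbers

$$
0,\quad \tfrac12,\quad \tfrac23,\quad 1,\quad \Lambda^j(u)\quad\big(0\le j\le(h+1)(N+1)\big)
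$$

keep their order and stay uniformly apart. Then $h$ is constant on $U$, and $v:=V(u)$ is bounded away from $0$ and $2/3$. We must prove that $K\asymp\theta^{v/2}$. All steps considered below have index less than $K$.

*Step 1: entering the valley.* We show by induction that the first $k_0$ steps are Newton steps and that $\xi_k:=|\ln(c_k/\psi^k(c_0))|\le1$ for $k\le k_0$.

Lemma 10 gives $\psi^{k_0}(c_0)\asymp\theta^{-u}$. For $k<k_0$, the induction hypothesis thus gives $c_k\gtrsim\theta^{-1/4}$. By (9), the Newton step has $t\lesssim\theta^{-3/4}$ and $s^2\le4rn$. It fits in the trust region, since $\|g_0\|\asymp\theta$, and it is accepted by (6). Furthermore,

$$
c_{k+1}=\psi(c_k)\big(1+O(\theta^{-1/2})\big).
$$

Since $0<c\psi'(c)/\psi(c)\le2$, we get $\xi_{k+1}\le2\xi_k+O(\theta^{-1/2})$. As $\xi_0=0$ and $2^{k_0}\lesssim\ln\theta$, all these $\xi_k$ are $o(1)$. Thus $c_{k_0}\asymp\theta^{-u}$ and $\varphi_{k_0}=\varphi_0+o(1)$.

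*Step 2: Newton steps below a remembered value.* Suppose that $c_i\asymp\theta^{-y}$, where $y\in\{v_0,\dots,v_h\}$. Suppose also that $\Lambda^j(y)>y$ for $1\le j\le J$, where $J\le N+1$. We claim that $J$ successive Newton steps from $x_i$ satisfy (2).

By (10), these steps have

$$
c_{i+j}\asymp s_{i+j-1}^2\asymp\theta^{-\Lambda^j(y)}=o(c_i). \tag{11}
$$

The first one is accepted by (6), because $s_i^2=o(n_i)$. Since $y<2/3$, we have $c_i^{1/2}=o(\theta c_i^2)$. Hence

$$
f_i-f_{i+j}=(1+o(1))\,\theta c_i^2\qquad(1\le j\le J).
$$

For each later step, (8) gives $p=o(\theta c_i^2)$, and the max term is at least $f_i$. This proves the claim.

*Step 3: reaching the level $v$.* Put $u_k=\Lambda^{k-k_0}(u)$ and $i_0=k_0$. Let $i_{j+1}$ minimize $u_k$ over $i_j<k\le i_j+N+1$, so that $u_{i_j}=v_j$. Apply Step 2 at $i_0,\dots,i_{h-1}$. It shows that all steps before $i_h$ are Newton steps, that none is rejected, and that $c_k\asymp\theta^{-u_k}$ for $k_0\le k\le i_h$. The angle has changed by $o(1)$, and $i_h=O(\ln\ln\theta)$.

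Let $m$ be the least positive integer with $\Lambda^m(v)<v$. Then $2\le m\le N+1$. We have $u_{i_h+m}<v$, whereas $u_k\ge v$ for $i_{h-1}<k\le i_{h-1}+N+1$. Hence $i_h+m-1-N>i_{h-1}$, and

$$
0<c_j\le c_{i_h}\qquad(i_h+m-1-N\le j\le i_h). \tag{12}
$$

*Step 4: a cycle that repeats.* Let $D$ be the smallest element of $\mathcal L$ with $D^2\ge c_{i_h}$. Then $D\asymp\theta^{-v/2}$ and $\theta D^3\to\infty$. Put $\kappa=(1-\mu_1)\beta/2$. Call $i$ a *peak* of size $\delta\in\{\rho_1D,D\}$ if

- (a) $\theta c_i^2\ge\theta\delta^4-\kappa\delta$;
- (b) $0<c_j\le D^2/\rho_1$ for $i+m-1-N\le j\le i$;
- (c) iteration $i$ starts with a radius at least $\delta$.

By (12), $i_h$ is a peak of size $\rho_1D$. We show that if $i$ is a peak, then so is $i+m$.

Conditions (a) and (b) give $c_i\asymp\theta^{-v}$, with constants independent of $i$. By Step 2, the next $m-1$ Newton steps have length $o(D)$ and satisfy (2). The algorithm takes them without reducing the radius. At $k=i+m-1$ we then have $c_k=o(D^2)$. The Newton step at $x_k$ has length of order $\theta^{-\Lambda^m(v)/2}$, which tends to zero but is much larger than $D$.

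Consider a trial step at $x_k$ with radius at least $\delta$. Its length $s$ is the smaller of the radius and the Newton length, so $\delta\le s=o(1)$. By (4), $|n|\lesssim c_k+1/\theta=o(s^2)$. Therefore $t=(1+o(1))s$ and $\sigma\asymp1/s$. By (5), $\ell=O(1/\theta)$. Also $\theta c_k^2\le\sigma c_k/4=o(s)$. With (8), we obtain

$$
\theta c_+^2=\theta s^4+o(s),\qquad -e_1^Td=b_ks+o(s),\qquad p\le b_ks+o(s). \tag{13}
$$

By (b), (11) and Lemma 4(2), the points $x_{k-N},\dots,x_k$ lie within $O(D)$ of each other, and

$$
T_k\le e_1^Tx_k+(1+o(1))\,\theta D^4/\rho_1^2.
$$

If the radius is at least $D/\rho_1$, then (13) gives

$$
f(x_k+d)\ge e_1^Tx_k+(1-o(1))\,\theta D^4/\rho_1^4,
$$

so the step is rejected. If the radius equals $\delta$, then $T_k\ge f_i$, (a) and (13) give

$$
T_k-f(x_k+d)-\mu_1p\ \ge\ (1-\mu_1)b_k\delta-\kappa\delta+o(\delta)\ >\ 0,
$$

so the step is accepted.

The inner loop descends through $\mathcal L$ without skipping an element. It therefore stops at a radius $\delta'\in\{\rho_1D,D\}$, with $s=\delta'$. By (11), (13) and $c_+=s^2+O(1/\theta)$, the index $i+m$ is a peak of size $\delta'$. The constants in (a)–(c) are unchanged, so errors do not accumulate.

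Each cycle has $m\le N+1$ steps and increases the angle by $\Theta(D)$. Hence

$$
K=O(\ln\ln\theta)+\Theta(1/D)\asymp\theta^{v/2}.\qquad∎
$$

For Algorithm 1, the proofs of Theorems 7 and 11 also give $f_K=o(\theta)$. Thus $\gamma_K$ and $s_{K-1}$ tend to zero, and $x_K$ lies within $\varepsilon+o(1)$ of the minimizer.

## 4 Range and mean of the exponent

For $N=1$, we have $\Phi(y)=2y$ on $[0,1/3]$ and $\Phi(y)=|4y-2|$ on $[1/3,2/3]$. A small $u$ therefore doubles until it reaches some $w\in(1/3,2/3]$, and $V(u)=\max\{w,2-4w\}$. This proves Example 1. We now turn to general $N$.

**Lemma 12.** *Over the phases with $2^{-z}$ irrational, $\inf E_N=\alpha_N$ and $\sup E_N=1/3$.*

*Proof.* For $0<y\le2^{-N}$ we have $\Phi(y)=\min\{2y,\,2-2^{N+1}y\}$. This is at most $y$ exactly when $y\ge2\alpha_N$. Thus $V(u)\ge2\alpha_N$ for $u>0$, and

$$
V(y/2)=y\qquad(2\alpha_N\le y\le2^{-N}). \tag{14}
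$$

For $w$ close to $2/3$, we have $\Phi(2^{-j}w)=2^{1-j}w$ for $j\ge2$, and $\Phi(w/2)\ge2/3-2^N|w-2/3|$. Hence $V(2^{-N-1}w)\to2/3$ as $w\to2/3$. Lemma 9 gives the matching upper bound. ∎

**Corollary 13.** *Let $T_k=f_{l(k)}$.*

1. *Under (H3), Algorithm 1 satisfies*
$$
\liminf_{\theta\to\infty}\frac{\ln K}{\ln\theta}=\frac1{2^{N+1}+1},\qquad
\limsup_{\theta\to\infty}\frac{\ln K}{\ln\theta}=\frac13.
$$
2. *The least crossing time over all runs is $\theta^{\alpha_N+o(1)}$ as $\theta\to\infty$, with no restriction on the phase.*

*Proof.* Each phase occurs for arbitrarily large $\theta$. Item 1 therefore follows from Theorems 5, 8 and 11 and Lemma 12.

For item 2, the lower bound is Theorem 8. For the upper bound, we shorten the first step to change the phase. By (4), every trial step at $x_0$ has $0<n<r_0$ and $t\lesssim n/\theta$, so it is accepted by (6). As its radius varies, $c_1$ covers the interval from $\psi(c_0)+O(1/\theta)$ to $c_0$. By Lemma 10, the phase $\log_2(\ln\theta/G(c_1))$ covers an interval of length $1-o(1)$.

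Given $\zeta>0$, (14) provides a nondegenerate closed arc in $Z$ on which $E_N\le\alpha_N+\zeta$. Choose the first radius so that the new phase lies in this arc. Then continue as in Algorithm 1, with radius $\|g_1\|$, $\rho_1=1/2$ and $\rho_2=2$.

The estimates in Theorem 11 are uniform over these points $x_1$, since $c_1$ stays in a compact subset of $(0,\infty)$ and $\varphi_1=\varphi_0+o(1)$. The extra stored value $f_0$ leaves the memory during Step 1. Hence $K\lesssim\theta^{\alpha_N+\zeta}$. ∎

Thus each additional stored value nearly halves the best exponent. At a typical phase the improvement is slower.

**Theorem 14.** *There are absolute constants $C_1,C_2>0$ such that, for all $N\ge1$,*

$$
\frac{C_1}N\le\int_0^1E_N(z)\,dz\le\frac{C_2}N.
$$

*Proof.* By Lemma 12 we may assume that $N$ is large. Let $z$ be uniform on $(N+1,N+2)$, and write $2^{-z}=2^{-N-1}w$ with $w\in(1/2,1)$. Index the tent orbit of $2^{-z}$ so that $y_0=\Lambda(w)$. The earlier terms $y_{-j}=2^{1-j}w$ increase with their index. The density of $y_0$ lies between $1/2$ and $2$, so up to constant factors we may take $y_0$ uniform on $[0,1]$. We discard rational values.

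Let $i_0<\dots<i_h$ be the indices with $y_{i_j}=v_j$. Put

$$
W_k=\min_{k\le j\le k+N}y_j,\qquad k^*=i_{h-1}+1.
$$

Then $W_{k^*}=V$. If $1\le j<h$ and $i_{j-1}<k\le i_j$, the window $[k,k+N]$ contains $i_j$ and no value below $v_j$, so $W_k=v_j$. Thus $W_k$ is nondecreasing for $i_0<k\le k^*$.

*Lower bound.* We claim that $V\ge W_0$. This is clear if $k^*\ge0$, or if $0\le i_h\le N$. In the remaining case $i_h<0$. The smaller value $v_{h+1}$ must then occur at an index in $[0,N]$, which proves the claim.

Each $y_j$ with $j\ge0$ is uniform. Hence $W_0>1/(2N+2)$ with probability at least $1/2$, and the lower bound follows.

*Upper bound.* The indicators of the events $y_j>1/2$, $j\ge0$, are independent fair bits. We have $y_j\le2^{-L}$ exactly when $L$ consecutive zeros start at position $j$.

Among $2L$ bits, a one followed by $L$ zeros can start at $L$ positions, and these events are disjoint. Splitting into groups of $2L$ bits, we obtain for $B\ge2L$ that

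$$
\Pr(B\text{ consecutive bits contain no string of }L\text{ zeros})\le\exp(-B2^{-L-3}). \tag{15}
$$

Choose $L_0$ with $2N+2\le2^{L_0}<4N+4$, and let $B=\lfloor N/2\rfloor\ge2L_0$. For $k\ge0$, the event $W_k\le2^{-L_0}$ has probability between $1-\exp(-1/32)$ and $1/2$. It depends only on the bits $k,\dots,k+N+L_0-1$. The events

$$
W_{4jN}>2^{-L_0}\ge W_{(4j+2)N}\qquad(j=0,1,\dots)
$$

are therefore independent, and each has probability at least an absolute constant $\omega>0$. The $j$th event forces $k^*<(4j+2)N$. Hence $\Pr(k^*\ge4JN)\le(1-\omega)^J$.

Now let $1\le L\le L_0$ and $J=2^{L_0-L}$. Suppose that $V>2^{-L}$ and $k^*<4JN$. Since $y_{k^*}>2^{-L_0}$, we have $k^*\ge-L_0$. The window $[k^*,k^*+N]$ then contains one of the first $O(J)$ blocks $[jB,(j+1)B)$, $j\ge0$. That block has no string of $L$ zeros. By (15),

$$
\Pr(V>2^{-L})\le(1-\omega)^J+O(J)\exp(-B2^{-L-3})\le C\exp(-J/C)
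$$

for an absolute constant $C$. Consequently

$$
\mathbb EV\le2^{-L_0}+\sum_{L=1}^{L_0}2^{1-L}\Pr(V>2^{-L})=O(2^{-L_0})=O(1/N).\qquad∎
$$

## 5 Concluding remarks

A fast crossing of the Maratos valley alternates between climbing the wall and returning to the floor. An averaging term is lowered by every return, so it permits only a constant-factor gain. The max term keeps the height of the last climb and lets the cycle repeat. Its memory limits the number of Newton steps available for the return, which produces the exponent $1/(2^{N+1}+1)$.

Our results are asymptotic and assume exact Hessians and exact trial steps. They do not conflict with the experiments of [1], which use BFGS models, truncated conjugate gradients and $\theta=10$. Our upper bounds count the iterations needed to reach a fixed neighborhood of the minimizer and do not include the final phase inside it.

The repeating cycle in Theorem 11 uses both (H3) and the constant curvature of the valley. The exact exponent of the max term remains open for radius factors that violate (H3), and for valleys of varying curvature. In the first case, Theorems 5 and 8 place it between $\alpha_N$ and $1/3$.
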